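# Kernel-Smoothed Scores in High Dimension: The Optimal Kernel and Its Exact Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization in diffusion models is often explained by viewing the learned score as a smoothed empirical score. We determine how well any linear smoothing can estimate the true score in high dimension. The kernel may act in space and time, vary with position, and be signed or matrix-valued. Its only constraint is a bound $M$ on its total mass. For $N$ samples from a Gaussian law on $\mathbb R^d$ with unknown covariance, we compute the limiting minimax risk in closed form. It is a staircase in $2\log M/\log(d/\log N)$, and it is attained by a kernel that does no smoothing in space and combines finitely many large noise levels. At noise level $d^{-2/3}$, every kernel fails unless $N$ or $M$ exceeds $\exp(cd^{1/3})$. A wide ReLU network in the kernel regime succeeds there with polynomially many samples, so no such smoothing describes it. On the positive side, a single convolution in time generates all bounded, weakly dependent fields on unknown $k$-dimensional subspaces, in total variation, from $\exp(k^{o(1)})$ samples.

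## 1 Introduction

A diffusion model turns $N$ independent samples from a law $p_*$ on $\mathbb R^d$ into a sampler by estimating the score of the noised data [1]. The training loss is minimized by the empirical score, and a sampler driven by that score returns the training points. A model that generalizes must therefore differ from the empirical score. A widely used description of the difference is smoothing [2–5].

Gabriel, Ged, Han Veiga and Schertzer [2] analyse a Gaussian convolution in space. In fixed dimension, and within a central limit approximation, they find that it acts like an enlargement of the dataset. They ask which space- and time-dependent kernel is best, what convolution in time achieves, and what happens when the approximation fails. They also conjecture that a network in the neural tangent kernel (NTK) regime owes part of its inductive bias to convolution of the empirical score with the NTK's equivalent kernel.

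These questions matter most when $\log N\ll d$, where the empirical score memorizes even at constant noise [6]. They lead to a single problem: *how much of the true score can any linear smoothing recover from the empirical score?*

### 1.1 Our contributions

**The optimal kernel.** Theorem 2 gives the exact limiting minimax risk of space-time mollification for Gaussian data. An optimal kernel acts in time only.

**An exponential barrier.** Theorem 3 is a non-asymptotic lower bound over all kernels. At polynomially small noise, the sample size or the mass must be exponential in $d^{1/3}$.

**Training is not mollification.** A network in the NTK regime has no such barrier. Proposition 4 also shows that it is far from the convolution with its own equivalent kernel.

**Generation by convolution in time.** Theorem 5 shows that one fixed kernel learns a nonparametric class of non-Gaussian laws from subexponentially many samples.

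All results concern the actual empirical score, with no Gaussian surrogate. Proofs are in Appendix A.

## 2 Related works

**Score smoothing.** Scarvelis et al. [3] build a training-free sampler from a smoothed score. Chen [4] studies its interpolation effect, and Farghly et al. [5] show that it adapts to a manifold. Other modifications smooth the softmax weights [7], impose moments [8], or add a final denoising step [9]. These works study particular constructions or geometric properties. We know of no earlier lower bound over all smoothing kernels.

**Memorization and training.** Biroli et al. [6] show by statistical physics methods that the empirical score needs exponentially many samples to avoid collapse. Latourelle-Vigeant et al. [10] derive exact risk curves for lazily trained denoisers when $N\asymp d$. We need only an elementary bound for trained models. Query lower bounds such as [11] concern an oracle close to the true score, whereas the empirical score is far from it here.

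**Methods.** Separating linear from nonlinear estimators is a classical theme [12]. The classical arguments do not apply directly, because a mollified score is nonlinear in the empirical measure. Our staircase resembles that of kernel regression [13], but its steps are degrees in the covariance matrix rather than in the input. Priors dual to polynomial approximation come from [14], and our extremal polynomial is of the classical Chebyshev–Markov–Bernstein type [15]. Theorem 5 adapts Barvinok's idea of extrapolating through a zero-free region [16].

## 3 Mathematical Background

**Scores and denoisers.** Let $X_t=X_0+B_t$, with $X_0\sim p_*$ and $B$ a Brownian motion. Let $p_t$ be the law of $X_t$, and let $m_t(x)=\mathbb E[X_0\mid X_t=x]$. The score is $s_t(x)=(m_t(x)-x)/t$. For a dataset $D=\{x_1,\dots,x_N\}$, the empirical denoiser and score are

$$m^N_u(y)=\frac{\sum_i x_i\,e^{-|y-x_i|^2/2u}}{\sum_i e^{-|y-x_i|^2/2u}},\qquad s^N_u(y)=\frac{m_u^N(y)-y}{u}.$$

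**Definition 1.** A *mollification of mass at most $M$* at time $t$ is an estimator

$$\tilde m(x)=b(x)+\int A(x,u,y)\,m_u^N(y)\,K(x;du,dy),\qquad \tilde s(x)=\frac{\tilde m(x)-x}{t}.$$

Here $K$ is a Markov kernel from $\mathbb R^d$ to $(0,\infty)\times\mathbb R^d$, $A$ is a measurable $d\times d$ matrix with $\|A\|_{\rm op}\le M$, and $b$ is any measurable function. The triple $(b,A,K)$ may depend on $d,N,t$, but not on $D$ or $p_*$.

This covers every absolutely convergent integral $\int \mathsf K(x;du,dy)\,s^N_u(y)$ against a signed or matrix-valued kernel with $\int (t/u)\|\mathsf K(x;du,dy)\|\le M$. Spatial smoothing by a probability kernel, as in [2, 3], has mass one.

**Risk.** For $p_*=\mathcal N(0,\Sigma)$ we have $m_t(x)=\Sigma(\Sigma+t)^{-1}x$. Define

$$\mathcal R(\tilde m,\Sigma)=\frac td\,\mathbb E_D\mathbb E_{x\sim p_t}|\tilde s(x)-s_t(x)|^2=\frac1{td}\,\mathbb E_D\|\tilde m-m_t\|_{L^2(p_t)}^2 .$$

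This is the excess noise-prediction loss per coordinate. The trivial estimator $\tilde s=0$ has risk at most one. The minimax risk over mollifications of mass at most $M$ is

$$\mathcal R^*=\mathcal R^*(d,N,M,t)=\inf_{\tilde m}\ \sup_{0\preceq\Sigma\preceq I}\mathcal R(\tilde m,\Sigma).$$

Throughout, $t\in(0,1]$ in this risk, $M\ge1$ and $N\ge3$.

## 4 The Exact Risk of Space-Time Mollification

### 4.1 The optimal kernel

Put

$$q=(\sqrt{1+t}-\sqrt t)^2,\qquad \mathcal E_L(t)=\frac{q^{2L+1}}{1+t}.$$

**Theorem 2.** *Fix $t\in(0,1]$ and $\delta>0$. Let $d\to\infty$ with $M^2\le N\le\exp(d^{1-\delta})$ and*

$$\frac{2\log M}{\log(d/\log N)}\longrightarrow\gamma\in[0,\infty)\setminus\{1,2,\dots\}.$$

*Then, with $L=\lfloor\gamma\rfloor$,*

$$\mathcal R^*\longrightarrow\mathcal E_L(t).$$

*The limit is attained, for suitable real weights, by*

$$\tilde m(x)=w_0x+\sum_{j=1}^Lw_j\,m^N_{u/j}(x),\qquad u=\sqrt{d/\log N}\,\log d. \tag{1}$$

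*The bound $\liminf\mathcal R^*\ge\mathcal E_L(t)$ also holds for integer $\gamma$, and without the condition $M^2\le N$.*

The value $\mathcal E_0$ is attained without using the data. Kernels of mass one are therefore no better, in the minimax sense, than ignoring the sample. More generally, no kernel of polynomial mass is consistent when $\log N\le d^{1-\delta}$. If $N=M^2$ is polynomial in $d$, each further factor of $d$ multiplies the risk only by $q^2$.

The reason is that the expected empirical denoiser is extremely smooth in each eigenvalue of $\Sigma$. Up to a negligible error, it is holomorphic on a disc whose radius has order $\sqrt{d/\log N}$. This holds uniformly in the noise level, even as $m_u^N$ approaches the nearest-neighbor map. Extracting the term of degree $L$ therefore costs mass $(d/\log N)^{L/2}$. The true denoiser has a pole at $-t$, and $\mathcal E_L$ is the error of its best polynomial approximation.

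### 4.2 Small noise

**Theorem 3.** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$, $t\in(0,1]$ and $\max(N,M/t)\le\exp(cd^{1/3})$,*

$$\mathcal R^*\ge c\,\exp\Big(-\frac{16\sqrt t\,\log M}{\log d}\Big).$$

In particular, at $t=d^{-2/3}$ every mollification has worst-case risk bounded below by a constant, unless $N$ or $M$ exceeds $\exp(c'd^{1/3})$.

### 4.3 Comparison with a trained network

The NTK [17] of a two-layer ReLU network is

$$\Theta(x,y)=\tfrac1d\,\mathbb E_{g\sim\mathcal N(0,I)}\big[(g\cdot x)_+(g\cdot y)_++(x\cdot y)\mathbf 1_{g\cdot x>0}\mathbf 1_{g\cdot y>0}\big].$$

Let $\mathcal H$ be its reproducing kernel Hilbert space. As in [2], we model lazy training with weight decay by kernel ridge regression. We use one model per noise level:

$$\hat m=\operatorname*{argmin}_{f\in\mathcal H^d}\ \frac1N\sum_i\mathbb E_B|f(x_i+B_t)-x_i|^2+\alpha\|f\|_{\mathcal H^d}^2,\qquad\alpha=N^{-1/2}.$$

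The equivalent kernel [18] is $\mathsf T(\mathsf T+\alpha)^{-1}$, where $\mathsf T$ is the integral operator of $\Theta$ on $L^2(p_t)$. It is a contraction of $L^2(p_t)$.

**Proposition 4.** *(i) For all $0\preceq\Sigma\preceq I$, we have $\mathcal R(\hat m,\Sigma)\le Cd/(t\sqrt N)$, with $C$ absolute.*

*(ii) Let $\Sigma=I$, fix $t$, and let $d\to\infty$ with $\log N=o(d)$. Let $\mathsf E$ be a Markov kernel or a linear contraction of $L^2(p_t)$. It may depend on $p_*$, but not on $D$. Then*

$$\mathcal R(\mathsf Em_t^N,I)\ge\frac{1-o(1)}{t(1+t)}.$$

*If also $N/d^2\to\infty$, the same lower bound holds for $\frac1{td}\mathbb E_D\|\hat m-\mathsf Em_t^N\|^2_{L^2(p_t)}$.*

At $t=d^{-2/3}$, the network is consistent with $d^4$ samples. Theorem 3 thus separates it from every mollification of mass below $\exp(c'd^{1/3})$.

Part (ii) shows that the literal form of the equivalent-kernel conjecture fails when $N\gg d^2$ and $\log N\ll d$. It also covers Gaussian kernels shaped by the population noise covariance, the candidate proposed in [2]. It does not concern the limit $N\to\infty$ in fixed dimension.

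## 5 Generation by Convolution in Time

Kernels that act only in time are also useful for non-Gaussian data.

**Assumption 1.** We have $X_0=U\xi$, where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $\xi\in[-1,1]^k$ has law proportional to

$$\exp\Big(\sum_{i<j}J_{ij}(\xi_i,\xi_j)\Big)\prod_i\nu_i(d\xi_i),\qquad\max_i\sum_{j\ne i}\|J_{ij}\|_\infty\le10^{-3}.$$

The $\nu_i$ are arbitrary probability measures, and $J_{ji}$ denotes the same interaction as $J_{ij}$.

Given denoisers $(\tilde m_t)_t$, run $dY_s=\tilde s_{T-s}(Y_s)\,ds+d\bar B_s$ from $Y_0\sim\mathcal N(0,TI)$. Let $\tilde p_{t_0}$ be the law of $Y_{T-t_0}$.

**Theorem 5.** *Fix $t_0\in(0,1]$. There is $C=C(t_0)$ with the following property. For every $k\ge2$ there are $L\le e^{C\sqrt{\log k}}$, dilations $a_j>1$, and real weights $w_j$ of sum one, all depending only on $(k,t_0)$, such that the denoisers*

$$\tilde m_t(x)=\sum_{j=1}^Lw_j\,m^N_{a_jt}(x),$$

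*with $T=k^4$, satisfy*

$$\mathbb E_D\,\mathrm{TV}(p_{t_0},\tilde p_{t_0})\le C/k\qquad\text{whenever }\ \log N\ge e^{C\sqrt{\log k}}.$$

*This holds for every $d\ge k$ and every $p_*$ satisfying Assumption 1.*

The estimator is a convolution in $\log t$. It uses no knowledge of the subspace, the basis or the interactions, and it needs only $\log N=k^{o(1)}$. By comparison, take $\xi$ uniform on $\{\pm1\}^k$. By (11) below, every average of empirical denoisers against a fixed Markov kernel has squared error of order $k$ at time $t_0$ until $\log N$ is of order $k$.

## 6 Discussion

In high dimension, the empirical score remains accurate at large noise levels. Signed combinations in time transfer this information to small noise, and for Gaussian data no other linear operation does better. The transfer is expensive, and a trained network avoids its cost. A theory of generalization in this regime therefore needs an operation that adapts to the sample or is nonlinear in the empirical score.

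**Limitations.**

1. The lower bounds concern the score. A sampler with an inaccurate score may still have an accurate final law.
2. Kernels fitted to the sample are not covered.
3. We do not know whether the bound on the mass can be removed, and we do not resolve the transitions at integer $\gamma$.
4. Theorem 5 uses large weights and a continuous-time sampler. It is a statistical statement rather than a practical algorithm.

## Appendix A. Proofs

### A.1 Conventions

In A.2–A.4, $\pi$ is a probability measure on $[0,1]$ with $\pi(\{1\})\ge\pi_0>0$. The constants $c,C>0$ depend only on $\pi_0$ and may change from line to line. The dimension $d$ is large in terms of $\pi_0$. All bounds are uniform in $t\in(0,1]$. The bracket $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

### A.2 A random covariance model

Let $\sigma_1,\dots,\sigma_d$ be i.i.d. with law $\pi$. Given them, let $Z_j\sim\mathcal N(0,\sigma_j+t)$ be independent. Let $U$ be an independent Haar orthogonal matrix, and put

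$$\Sigma=U\operatorname{diag}(\sigma_j)U^{\top},\qquad x=UZ.$$

Then $x\sim p_t$ given $\Sigma$.

We change variables so that $(\sigma_1,Z_1)$ can vary while $x$ stays fixed. Let $r=|Z|$, let $\omega$ be the unit vector along $(0,Z_2,\dots,Z_d)$, and let $S=\operatorname{diag}(0,\sigma_2,\dots,\sigma_d)$. For $|z|<r$, let $R_z$ be the identity on $\{e_1,\omega\}^\perp$, with

$$R_ze_1=\mathsf c\,e_1+\mathsf s\,\omega,\qquad R_z\omega=-\mathsf s\,e_1+\mathsf c\,\omega,\qquad \mathsf s=z/r,\quad\mathsf c=\sqrt{1-\mathsf s^2}.$$

Then $R_{Z_1}Z=r\omega$. The matrix $V=UR_{Z_1}^\top$ is Haar and independent of $((\sigma_j)_j,Z)$. Moreover $x=rV\omega$ is a function of $\mathcal W=(V,r,\omega,S)$.

Let $\mathcal I=\{j\ge2:\sigma_j=1\}$, with coordinate projection $P_{\mathcal I}$, and let $\chi=\sum_{j\ge2}\omega_j^2/(\sigma_j+t)$. Let $\mathcal G$ be the event

$$cd\le r^2\le4d,\qquad|\mathcal I|\ge cd,\qquad|P_{\mathcal I}\omega|\ge c,\qquad|\chi-(d-3)/r^2|\le d^{-1/4}.$$

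It depends only on $(r,\omega,S)$. Finally, let $\nu(d\sigma,dz)=\pi(d\sigma)\,\mathcal N(0,\sigma+t)(dz)$, and let $\nu_{z_0}$ be its restriction to $|z|\le z_0$.

**Lemma 6.** *For small enough $c$, $\mathbb P(\mathcal G)\to1$. For fixed $z_0$, uniformly on $\mathcal G$, the conditional law of $(\sigma_1,Z_1)$ given $\mathcal W$ is at least $(1-o(1))\nu_{z_0}$.*

*Proof.* The first three conditions follow from Chebyshev's inequality. Put $\varrho^2=r^2-Z_1^2$. Then $\chi\varrho^2$ is chi-squared with $d-1$ degrees of freedom, so

$$\chi-\frac{d-3}{r^2}=\frac{\chi\varrho^2-d+3}{\varrho^2}+\frac{(d-3)Z_1^2}{\varrho^2r^2}=O_{\mathbb P}(d^{-1/2}).$$

In polar coordinates for $(Z_2,\dots,Z_d)$, the volume element is $\varrho^{d-3}r\,dr\,d\omega$. The conditional density with respect to $\nu$ is therefore proportional to

$$(1-z^2/r^2)_+^{(d-3)/2}\,e^{\chi z^2/2}.$$

On $\mathcal G$ this function is at most $\exp(d^{-1/4}z^2/2)$, so its $\nu$-integral is at most $1+o(1)$. It also tends to one uniformly on $|z|\le z_0$. ∎

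### A.3 Analyticity of the expected empirical denoiser

Take

$$\ell\ge C_1\log(Nd),\qquad\kappa^2=\varepsilon\sqrt{d/\ell},\qquad\text{and assume }\kappa\ge2. \tag{2}$$

The constants $\varepsilon\le1/4$ and $C_1\ge1$ are fixed in Steps 3 and 4 below. No earlier constant depends on them. Note that $\ell\le d$ and $\kappa\le d^{1/4}$.

A *query* is a triple $(u,y,A)$ with $\|A\|_{\rm op}\le1$. For a query, put

$$\beta=(|y|^2+d)^{-1/2},\qquad\vartheta=\beta V^\top y,\qquad\bar A=V^\top AV.$$

Thus $|\vartheta|^2+\beta^2d=1$. For a small constant $c_2>0$, call the query *generic* if

$$|\vartheta_1|\le\frac\kappa{\sqrt d},\qquad|P_{\mathcal I}\vartheta|\ge c_2|\vartheta|,\qquad|\langle e_1,\bar AS^n\vartheta\rangle|\le\frac{n\kappa}{\sqrt d}\quad\text{for all }n\ge1. \tag{3}$$

**Lemma 7.** *On $\mathcal G$, conditionally on $(x,r,\omega,S)$, each fixed query is generic with probability at least $1-Ce^{-c\kappa^2}$.*

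*Proof.* Conditionally, $V$ is uniform subject to $V\omega=x/r$. A uniform unit vector in dimension $n$ has inner product larger than $s$ in absolute value with a fixed unit vector with probability at most $2e^{-ns^2/2}$. Applying this to $Ve_1$ gives the first condition.

For the second, write $\vartheta=a\omega+a'\xi$, with $\xi$ a uniform unit vector in $\omega^\perp$. The space $\operatorname{ran}P_{\mathcal I}\cap\omega^\perp$ has dimension at least $cd-1$. Projecting onto it gives $|P_{\mathcal I}\vartheta|\ge c|a'|$ with probability at least $1-Ce^{-cd}$. Also $|P_{\mathcal I}\vartheta|\ge c|a|-|a'|$. Together these give the second condition.

For the third, split $\{2,\dots,d\}$ into two halves. The contribution of one half $\mathcal J$ is

$$\Big\langle Ve_1,\ A\sum_{j\in\mathcal J}\sigma_j^n\langle Ve_j,\beta y\rangle Ve_j\Big\rangle.$$

Given $(Ve_j)_{j\in\mathcal J}$, the vector on the right is fixed and has norm at most one. The vector $Ve_1$ is then uniform in a subspace of dimension at least $d/3$. So the contribution exceeds $n\kappa/(2\sqrt d)$ in absolute value with probability at most $2e^{-cn^2\kappa^2}$. Sum over $n$ and the two halves. ∎

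The next lemma controls a softmax under complex perturbations of the sampling law, with no dependence on $N$. For $a:\mathbb R\to(0,\infty)$ and $g,f\in L^1(\mathbb R)$, define

$$\mathcal S(g,f)=N\int\frac{a(h_1)}{\sum_{i=1}^Na(h_i)}\,g(h_1)\prod_{i=2}^Nf(h_i)\,dh .$$

**Lemma 8.** *Let $f$ be a probability density. Let $\mu,\rho$ be complex functions with $|\mu|\le1$, $|\rho-1|\le\frac12$ and $\int\rho f=1$. Then $|\mathcal S(\mu f,\rho f)|\le2$.*

*Proof.* Let $F(s)=\int e^{-sa}f$. Since $\int(\rho-1)f=0$,

$$\Big|\int e^{-sa}\rho f\Big|=\Big|F(s)-\int(1-e^{-sa})(\rho-1)f\Big|\le\frac{1+F(s)}2 .$$

Also $|\int ae^{-sa}\mu f|\le-F'(s)$. Insert $1/\sum_ia(h_i)=\int_0^\infty e^{-s\sum_ia(h_i)}ds$ to obtain

$$|\mathcal S(\mu f,\rho f)|\le\int_0^1N\Big(\frac{1+F}2\Big)^{N-1}dF\le2.\qquad∎$$

Now fix $\mathcal W$ and a query. For $v=(\sigma,z)$ in $\Omega_0=[0,1]\times(-\kappa,\kappa)$, let the data have covariance $VR_z(\sigma e_1e_1^\top+S)R_z^\top V^\top$, and set

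$$\Phi(v)=\langle VR_ze_1,\ A\,\mathbb E_Dm_u^N(y)\rangle .$$

Let $\Omega=\{(\sigma,z)\in\mathbb C^2:|\sigma|<\kappa^2,\ |z|<\kappa\}$.

**Proposition 9.** *On $\mathcal G$, for every generic query, there is a holomorphic function $\tilde\Phi$ on $\Omega$ with $|\tilde\Phi|\le C\kappa$ on $\Omega$ and $|\tilde\Phi-\Phi|\le e^{-c\ell}$ on $\Omega_0$.*

*Proof.* For a data point $X$, put

$$H=\beta(y\cdot X-|X|^2/2),\qquad Y=\langle VR_ze_1,AX\rangle.$$

Let $f_v$ be the density of $H$, and let $g_v(h)=\mathbb E[Y\mid H=h]f_v(h)$. With $a(h)=e^{h/(\beta u)}$, exchangeability gives $\Phi(v)=\mathcal S(g_v,f_v)$.

*Step 1: Laplace transforms.* Write $\vartheta(z)=R_z^\top\vartheta$ and $\sigma_1=\sigma$. Gaussian integration gives $\mathbb Ee^{\lambda H}=e^{\Lambda_v(\lambda)}$ and $\mathbb E[Ye^{\lambda H}]=G_v(\lambda)e^{\Lambda_v(\lambda)}$, where

$$\Lambda_v(\lambda)=\sum_j\Big[\frac{\lambda^2\sigma_j\vartheta_j(z)^2}{2(1+\lambda\beta\sigma_j)}-\frac12\log(1+\lambda\beta\sigma_j)\Big],$$

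$$G_v(\lambda)=\Big\langle R_ze_1,\ \bar AR_z\operatorname{diag}\Big(\frac{\lambda\sigma_j}{1+\lambda\beta\sigma_j}\Big)\vartheta(z)\Big\rangle .$$

For $v\in\Omega$ and $|\lambda|\le2\sqrt\ell$ we have $|\lambda\beta\sigma_j|\le2\varepsilon$, so both expressions are holomorphic in $v$. We claim that on this set

$$|\Lambda_v(\lambda)-\Lambda_0(\lambda)|\le C\varepsilon,\qquad|G_v(\lambda)|\le C\kappa. \tag{4}$$

We have $\|R_z-I\|\le C\kappa/\sqrt d$, and so $|\vartheta_1(z)|\le C\kappa/\sqrt d$. The remaining coordinates of $\vartheta(z)-\vartheta$ form the vector $(-\mathsf s\vartheta_1+(\mathsf c-1)\langle\omega,\vartheta\rangle)\omega$, whose norm is at most $C\kappa^2/d$. Hence

$$|\Lambda_v-\Lambda_0|\le C(\varepsilon+\ell\kappa^4/d+\ell\kappa^2/d)\le C\varepsilon .$$

In $G_v$, the first diagonal entry contributes at most $C\sqrt\ell\,\kappa^3/\sqrt d\le C\kappa$. In the other entries, replacing every $R_z$ by $I$ costs at most $C\kappa\sqrt{\ell/d}$. What remains is

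$$\lambda\sum_{n\ge1}(-\lambda\beta)^{n-1}\langle e_1,\bar AS^n\vartheta\rangle,$$

which is at most $C\kappa\sqrt{\ell/d}$ in absolute value by (3). This proves (4).

*Step 2: inversion.* Let $v\in\Omega_0$ and $\lambda=p+i\tau$, with $|p|\le\sqrt\ell$. Under the law tilted by $e^{pH}$, the variable $H$ is a constant plus $\sum_j(b_j\eta_j-\beta\eta_j^2/2)$. Here $b_j=\vartheta_j(z)/(1+p\beta\sigma_j)$, and the $\eta_j$ are independent centered Gaussians with variances $\bar\sigma_j=\sigma_j/(1+p\beta\sigma_j)$. Therefore

$$\varphi_v(\tau):=\big|e^{\Lambda_v(p+i\tau)-\Lambda_v(p)}\big|=\prod_j(1+\tau^2\beta^2\bar\sigma_j^2)^{-1/4}\exp\Big(-\frac{\tau^2\bar\sigma_jb_j^2}{2(1+\tau^2\beta^2\bar\sigma_j^2)}\Big).$$

Keep only the factors with $j\in\mathcal I$. By (3) and $\|R_z-I\|=o(1)$, we have $|P_{\mathcal I}\vartheta(z)|\ge c|\vartheta|$. Thus

$$\varphi_v(\tau)\le(1+c\beta^2\tau^2)^{-cd}\exp\Big(-\frac{c\tau^2|\vartheta|^2}{1+\beta^2\tau^2}\Big).$$

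For $|\tau|\le1/\beta$ this is at most $e^{-c\tau^2}$, because $|\vartheta|^2+\beta^2d=1$. The integral of $(1+|\tau|)\varphi_v$ over $|\tau|>1/\beta$ is at most $C\beta^{-2}e^{-c/\beta^2}\le Ce^{-cd}$. Consequently

$$\int\varphi_v\le C,\qquad\int_{|\tau|>\sqrt\ell}(1+|\tau|)\varphi_v\le Ce^{-c\ell}. \tag{5}$$

Since $|G_v(\lambda)|\le2|\lambda|$ for $v\in\Omega_0$, Fourier inversion gives

$$f_v(h)=\frac1{2\pi}\int e^{\Lambda_v(\lambda)-\lambda h}d\tau,\qquad g_v(h)=\frac1{2\pi}\int G_v(\lambda)e^{\Lambda_v(\lambda)-\lambda h}d\tau. \tag{6}$$

Next,

$$\Lambda_0''(\lambda)=\sum_{j\ge2}\Big[\frac{\sigma_j\vartheta_j^2}{(1+\lambda\beta\sigma_j)^3}+\frac{\beta^2\sigma_j^2}{2(1+\lambda\beta\sigma_j)^2}\Big].$$

So $c\le\Lambda_0''(p)\le C$, and $|\Lambda_0'''(\lambda)|\le C/\sqrt d$ on the strip $|\Re\lambda|\le\sqrt\ell$.

For $h$ in $\mathcal B=[\Lambda_0'(-\sqrt\ell),\Lambda_0'(\sqrt\ell)]$, choose from now on $p=p(h)$ with $\Lambda_0'(p)=h$. Taylor's formula and the bounds on $\varphi_0$ give, uniformly,

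$$f_0(h)=e^{\Lambda_0(p)-ph}\big[(2\pi\Lambda_0''(p))^{-1/2}+o(1)\big]\ge c\,e^{\Lambda_0(p)-ph}. \tag{7}$$

*Step 3: the extension.* For $v\in\Omega$ and $h\in\mathcal B$, define $\rho_v(h)f_0(h)$ and $\mu_v(h)f_0(h)$ by the two integrals in (6), restricted to $|\tau|\le\sqrt\ell$. For $h\notin\mathcal B$, put $\rho_v=1$ and $\mu_v=0$. These functions are holomorphic in $v$. By (4), (5) and (7),

$$|\rho_v-\rho_0|\le C\varepsilon,\qquad|\rho_0-1|\le Ce^{-c\ell},\qquad|\mu_v|\le C\kappa .$$

Fix $\varepsilon$ small enough that $|\rho_v-1|\le1/4$. Put

$$\bar\rho_v=\rho_v+1-\int\rho_vf_0,\qquad\tilde\Phi(v)=\mathcal S(\mu_vf_0,\bar\rho_vf_0).$$

Then $\tilde\Phi$ is holomorphic, and Lemma 8 gives $|\tilde\Phi|\le C\kappa$.

*Step 4: the error.* Let $v\in\Omega_0$. On $\mathcal B$, (4)–(7) give

$$|\rho_vf_0-f_v|+|\mu_vf_0-g_v|\le Ce^{-c\ell}f_0.$$

Since $\Lambda_0(p)-p\Lambda_0'(p)\le-cp^2$, Chernoff's bound at $p=\pm\sqrt\ell$ and (4) give $\int_{\mathcal B^c}f_v\le Ce^{-c\ell}$. As $\mathbb EY^2\le1$, Cauchy–Schwarz gives a bound of the same form for $\int_{\mathcal B^c}|g_v|$, and also $\|g_v\|_1\le1$. Hence

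$$\|\bar\rho_vf_0-f_v\|_1+\|\mu_vf_0-g_v\|_1\le Ce^{-c\ell}.$$

For real $v$, the function $\bar\rho_v$ is real by conjugate symmetry, so $\bar\rho_vf_0$ is a probability density. Replacing the $N$ factors in $\mathcal S$ one at a time gives $|\tilde\Phi-\Phi|\le CN^2e^{-c\ell}$. A large enough $C_1$ absorbs the factor $CN^2$. ∎

### A.4 Reduction to polynomial approximation

Define

$$F_*(\sigma,z)=\frac{\sigma z}{\sigma+t},\qquad\mathcal P_L=\operatorname{span}\{z^{2j+1}\sigma^n:j,n\ge0,\ j+n\le L\}.$$

Let $\mathfrak d_L(z_0)$ be the distance from $F_*$ to $\mathcal P_L$ in $L^2(\nu_{z_0})$.

**Proposition 10.** *Assume (2) and $\kappa\ge2z_0\ge2$. For every $L\ge0$,*

$$\sqrt{t\,\mathcal R^*}\ge(1-o(1))\,\mathfrak d_L(z_0)-CM\Big[z_0\Big(\frac{z_0}\kappa\Big)^{2L+2}+e^{-c\ell}+\sqrt d\,e^{-c\kappa^2}\Big],$$

*where the $o(1)$ depends only on $d,z_0,\pi_0$.*

*Proof.* Fix a mollification and average its risk over the model of A.2. Jensen's inequality in $D$ and exchangeability of the eigendirections give

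$$t\sup_\Sigma\mathcal R\ge\mathbb E\big(\langle Ue_1,\mathbb E_D\tilde m(x)\rangle-F_*(\sigma_1,Z_1)\big)^2 .$$

The inner product equals $F_{\mathcal W}(\sigma_1,Z_1)$, where

$$F_{\mathcal W}(\sigma,z)=\langle VR_ze_1,b(x)\rangle+M\int\Phi(\sigma,z)\,K(x;du,dy),$$

and $\Phi$ belongs to the query $(u,y,A(x,u,y)/M)$.

Write a superscript $\circ$ for the odd part in $z$. The measure $\nu_{z_0}$ is symmetric in $z$, and $F_*$ is odd. Lemma 6 therefore gives

$$t\sup_\Sigma\mathcal R\ge(1-o(1))\,\mathbb E\big[\mathbf 1_{\mathcal G}\|F_{\mathcal W}^\circ-F_*\|^2_{L^2(\nu_{z_0})}\big]. \tag{8}$$

We now bound the distance from $F_{\mathcal W}^\circ$ to $\mathcal P_L$. The odd part of the offset is $(z/r)\langle V\omega,b(x)\rangle$, which lies in $\mathcal P_L$.

Consider a generic query, with $\sigma\in[0,1]$ and $|z|\le z_0$. The function $\zeta\mapsto\tilde\Phi^\circ(\zeta^2\sigma,\zeta z)$ is odd, holomorphic and bounded by $C\kappa$ on $|\zeta|<\kappa/z_0$. Its Taylor polynomial of degree $2L+1$, evaluated at $\zeta=1$, is an element of $\mathcal P_L$. By Cauchy's estimates, $\Phi^\circ$ is uniformly within

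$$C\kappa(z_0/\kappa)^{2L+3}+e^{-c\ell}$$

of this element.

For any query, $|\Phi|$ is at most the expected largest absolute value of $N$ centered Gaussians of variance at most one. Hence $|\Phi|\le\sqrt{2\log 2N}\le C\sqrt d$.

Let $\eta$ be the $K(x;\cdot)$-measure of the non-generic queries. Distance to $\mathcal P_L$ is a seminorm, so on $\mathcal G$,

$$\operatorname{dist}(F^\circ_{\mathcal W},\mathcal P_L)\le CM\big[z_0(z_0/\kappa)^{2L+2}+e^{-c\ell}+\sqrt d\,\eta\big].$$

Both $K$ and $A$ depend on $\mathcal W$ only through $x$. Lemma 7 and Fubini's theorem thus give $\mathbb E[\mathbf 1_{\mathcal G}\eta^2]\le\mathbb E[\mathbf 1_{\mathcal G}\eta]\le Ce^{-c\kappa^2}$. The triangle inequality in (8) completes the proof. ∎

### A.5 Proof of Theorem 2

**The extremal polynomial.** The relation $tQ(\sigma)=(\sigma+t)P(\sigma)-\sigma$ is a bijection between polynomials $P$ of degree at most $L$ and polynomials $Q$ of degree at most $L+1$ with $Q(-t)=1$. Under it,

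$$zP(\sigma)-F_*(\sigma,z)=\frac{t\,z\,Q(\sigma)}{\sigma+t}. \tag{9}$$

Put $\sigma(\zeta)=(2-\zeta-\zeta^{-1})/4$. This maps the unit circle onto $[0,1]$, and

$$\sigma(q)=-t,\qquad1+t=\frac{(1+q)^2}{4q},\qquad\frac t{\sigma(\zeta)+t}=\frac{(1-q)^2}{|1-q\zeta|^2}\quad(|\zeta|=1). \tag{10}$$

Define

$$Q_*(\sigma(\zeta))=\frac{q^{L+1}}{1-q^2}\Big[\zeta^{L+1}(1-q/\zeta)+\zeta^{-L-1}(1-q\zeta)\Big].$$

The right side is invariant under $\zeta\mapsto1/\zeta$, so $Q_*$ is a polynomial of degree $L+1$. Taking $\zeta=q$ shows that $Q_*(-t)=1$. Let $P_*$ correspond to $Q_*$. By (10), on the circle,

$$\sqrt{\frac t{\sigma+t}}\;Q_*(\sigma)=\sqrt{\mathcal E_L}\,\cos\arg\big(\zeta^{L+1}(1-q/\zeta)\big).$$

Along the upper half circle, the argument runs continuously from $0$ to $(L+1)\pi$. The left side is thus bounded in absolute value by $\sqrt{\mathcal E_L}$. It attains this bound, with alternating signs, at points $0=\tau_0<\dots<\tau_{L+1}=1$.

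**Lower bound.** Let $\pi$ give $\tau_i$ a mass $\pi_i$ proportional to

$$\Big(|Q_*(\tau_i)|\prod_{j\ne i}|\tau_i-\tau_j|\Big)^{-1}.$$

The functional $P\mapsto\sum_i\pi_iQ_*(\tau_i)P(\tau_i)$ is a multiple of a divided difference of order $L+1$. It therefore vanishes on polynomials of degree at most $L$.

By (9), the $L^2(\nu)$ inner product of $zP_*-F_*$ with $z^{2j+1}\sigma^n$ is a multiple of

$$\sum_i\pi_iQ_*(\tau_i)(\tau_i+t)^j\tau_i^n,$$

which is zero for $j+n\le L$. Hence $zP_*$ is the projection of $F_*$ onto $\mathcal P_L$, and $\mathfrak d_L(\infty)^2=t\,\mathcal E_L$. The monomials spanning $\mathcal P_L$ are linearly independent in $L^2(\nu)$. Convergence of the Gram matrices then gives $\mathfrak d_L(z_0)\to\mathfrak d_L(\infty)$ as $z_0\to\infty$.

Apply Proposition 10 with $\ell=C_1\log(Nd)+\log^2d$. Then $\kappa^4=(d/\log N)^{1+o(1)}\ge d^{\delta/2}$, and

$$M\kappa^{-2L-2}=(d/\log N)^{(\gamma-L-1)/2+o(1)}\to0.$$

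The other two error terms vanish because $M$ is at most polynomial in $d$. Letting $d\to\infty$ and then $z_0\to\infty$ gives $\liminf\mathcal R^*\ge\mathcal E_L$. We used neither $M^2\le N$ nor the restriction on $\gamma$.

**Upper bound.** By (9), the function $x\mapsto P_*(\Sigma)x$ has risk

$$\frac1d\sum_j\frac t{\sigma_j+t}Q_*(\sigma_j)^2\le\mathcal E_L.$$

For $L=0$ this function is itself an estimator of the form (1). For $L\ge1$, write $P_*(\sigma)=\sum_nP_n\sigma^n$. Take $w_0=P_0$ and solve the Vandermonde system

$$\sum_{j=1}^Lw_j(j/u)^n=(-1)^{n-1}P_n,\qquad n=1,\dots,L.$$

Constants may now depend on $t$ and $\gamma$. Since $L<\gamma$, for large $d$ we have $\sum_{j\ge1}|w_j|\le Cu^L\le M^{1-c}$. So (1) has mass at most $M$.

Expanding $m_{1/\beta}(x)=\beta\Sigma(1+\beta\Sigma)^{-1}x$ to order $L$ in $\beta$ gives

$$\Big|w_0x+\sum_jw_jm_{u/j}(x)-P_*(\Sigma)x\Big|\le C|x|/u .$$

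As $u\to\infty$, this error is negligible.

It remains to bound the sampling error, for which we use a standard importance sampling identity [19]. Fix $x$ and $\beta=j/u$. Let $W_i$ be $e^{-\beta|x-x_i|^2/2}$ divided by its expectation, and let $\bar W$ be the average of the $W_i$. With $m=m_{1/\beta}(x)$ and $m^N=m^N_{1/\beta}(x)$,

$$m^N-m=\frac1N\sum_iW_i(x_i-m)+(1-\bar W)(m^N-m).$$

The summands are independent and centered. The cumulant generating function of $x\cdot x_1-|x_1|^2/2$ has second derivative at most $d+|x|^2$ on $[0,\infty)$. Hence $\|W_1\|_4\le e^{2\beta^2(d+|x|^2)}$.

Also $\|1-\bar W\|_4\le CN^{-1/2}\|W_1\|_4$, and $|m^N-m|\le\max_i|x_i-m|$. This maximum has $L^4$ norm at most $C(\sqrt d+|x|)$, because $\log N\le d$. Hölder's inequality gives

$$\mathbb E_D|m^N-m|^2\le\frac CN\,(d+|x|^2)\,e^{4\beta^2(d+|x|^2)}.$$

The integral of this bound against $p_t$ is at most $Cd\,e^{C\beta^2d}/N=d\,N^{-1+o(1)}$. Multiplying by $(\sum_{j\ge1}|w_j|)^2\le N^{1-c}$ leaves $o(d)$, uniformly in $\Sigma$. Thus (1) has worst-case risk at most $\mathcal E_L+o(1)$. ∎

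### A.6 Proof of Theorem 3

Let $\pi'$ be the image under $\sigma(\cdot)$ of the harmonic measure on the unit circle seen from $q$. Take $\pi=(\delta_1+\pi')/2$, so that all constants in Proposition 10 are absolute.

Let $Q$ be real, of degree at most $L+1$, with $Q(-t)=1$. The function

$$\zeta\mapsto\zeta^{L+1}Q(\sigma(\zeta))\Big(\frac{1-q}{1-q\zeta}\Big)^{5/2}$$

is holomorphic near the closed unit disc. Its value at $q$ is $q^{L+1}(1+q)^{-5/2}$. Poisson's formula, Cauchy–Schwarz and (10) give

$$\int\Big(\frac t{\sigma+t}\Big)^{5/2}Q(\sigma)^2\,\pi'(d\sigma)\ge\frac{q^{2L+2}}{32}.$$

For fixed $z$, an element of $\mathcal P_L$ equals $zP_z(\sigma)$ with $\deg P_z\le L$. On $|z|\le\sqrt t$, the density of $\mathcal N(0,\sigma+t)$ is at least $c/\sqrt{\sigma+t}$. By (9),

$$\mathfrak d_L(1)^2\ge c\,t^{-1/2}q^{2L+2}\int_{|z|\le\sqrt t}z^2\,dz\ge c\,t\,q^{2L+2}.$$

Apply Proposition 10 with $z_0=1$, $\ell=d^{1/3}$ and $L=\lceil4\log(M/t)/\log d\rceil$. Condition (2) holds if the constant in the theorem is small, and $\kappa^2=\varepsilon d^{1/3}\ge6d^{1/4}$ for large $d$. We obtain

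$$\sqrt{\mathcal R^*}\ge c\,q^{L+1}-C\,6^{-L-1}d^{-1/4}-e^{-cd^{1/3}}.$$

Since $q>1/6$ and $L=O(d^{1/3}/\log d)$, the first term dominates. Finally, $q=e^{-2\operatorname{arsinh}\sqrt t}\ge e^{-2\sqrt t}$ and $\sqrt t\log(1/t)\le1$. Therefore

$$\mathcal R^*\ge c\,e^{-4\sqrt t(L+1)}\ge c\,\exp\big(-16\sqrt t\log M/\log d\big).\qquad∎$$

### A.7 Proof of Proposition 4

(i) We have $\Theta(x,x)=|x|^2/d$. The identity $a\cdot x=2\,\mathbb E[(a\cdot g)(g\cdot x)_+]$ shows that $x\mapsto a\cdot x$ has $\mathcal H$-norm at most $2\sqrt d\,|a|$. Hence $\|m_t\|_{\mathcal H^d}\le2d$.

Write $\Theta_y=\Theta(\cdot,y)$ and $y_i=x_i+B_t$, and put

$$\hat{\mathsf C}=\frac1N\sum_i\mathbb E_B[\Theta_{y_i}\otimes\Theta_{y_i}],\qquad\mathsf C=\mathbb E_D\hat{\mathsf C},\qquad\xi=\frac1N\sum_i\mathbb E_B\big[(x_i-m_t(y_i))\,\Theta_{y_i}\big].$$

The normal equations give $\Delta:=\hat m-m_t=(\hat{\mathsf C}+\alpha)^{-1}(\xi-\alpha m_t)$. Therefore

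$$\|\Delta\|^2_{L^2(p_t)}=\langle\Delta,\mathsf C\Delta\rangle\le\|\xi-\alpha m_t\|^2\big(\alpha^{-1}+\alpha^{-2}\|\mathsf C-\hat{\mathsf C}\|\big).$$

Both $\xi$ and $\hat{\mathsf C}-\mathsf C$ are averages of i.i.d. centered variables in Hilbert spaces. Gaussian moment bounds give $\mathbb E\|\xi\|^4\le Cd^2/N^2$ and $\mathbb E\|\mathsf C-\hat{\mathsf C}\|_{\rm HS}^2\le C/N$. By Cauchy–Schwarz, $\mathbb E_D\|\Delta\|_{L^2(p_t)}^2\le Cd^2/\sqrt N$.

(ii) For a unit vector $e$, we have $e\cdot m_u^N(y)\le\max_ie\cdot x_i$. So for centered 1-sub-Gaussian data,

$$|\mathbb E_Dm_u^N(y)|\le\sqrt{2\log N}\qquad\text{for all }u,y. \tag{11}$$

The operator $\mathsf E$ commutes with $\mathbb E_D$. Hence $\|\mathbb E_D\mathsf Em_t^N\|_{L^2(p_t)}\le\sqrt{2\log N}=o(\sqrt d)$, while $\|m_t\|_{L^2(p_t)}^2=d/(1+t)$. Jensen's inequality gives the first claim. The second follows from (i) and the triangle inequality. ∎

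### A.8 Proof of Theorem 5

We use the following case of the Kotecký–Preiss theorem [20]. Suppose that complex weights $\mathsf w(V)$ on subsets of a finite set satisfy $\sum_{V\ni i}|\mathsf w(V)|e^{|V|}\le1$ for every $i$. Then the sum of $\prod_V\mathsf w(V)$ over all families of disjoint subsets is nonzero.

**Lemma 11.** *Let $J$ be as in Assumption 1. Let $\mu_1,\dots,\mu_k$ be complex measures on $[-1,1]$, each of integral one and total variation at most $3$. Then $\int e^{\sum J_{ij}}\,d\mu_1\cdots d\mu_k\ne0$.*

*Proof.* Put $f_{ij}=e^{J_{ij}}-1$, expand $\prod(1+f_{ij})$, and group the edges into connected components. This gives a sum over disjoint families as above. For $|V|\ge2$, the weight $\mathsf w(V)$ is the sum of $\int\prod f_{ij}\prod_{i\in V}d\mu_i$ over connected graphs on $V$. Every connected graph contains a spanning tree, so

$$|\mathsf w(V)|\le(3e^{0.001})^{|V|}\sum_{\text{trees on }V}\ \prod_{ij}\|f_{ij}\|_\infty .$$

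We have $\sum_j\|f_{ij}\|_\infty\le0.002$. By Cayley's formula, the tree sums over all $V\ni i$ of size $n$ total at most

$$\frac{n^{n-2}}{(n-1)!}\,0.002^{\,n-1}\le0.006^{\,n-1}.$$

Hence $\sum_{V\ni i}|\mathsf w(V)|e^{|V|}\le\sum_{n\ge2}9^n\,0.006^{\,n-1}<1$. ∎

We now prove the theorem. Constants depend only on $t_0$. Put

$$\mathcal O_t=\{x:\|U^\top x\|_\infty<1+4\sqrt{t\log k}\},\qquad H=2/t_0+4\sqrt{\log k/t_0}.$$

Fix $t\ge t_0$ and $x\in\mathcal O_t$.

*Step 1: analyticity in the inverse noise.* Let $h_i(a)=((U^\top x)_i\,a-a^2/2)/t$, so that $|h_i|\le H$ on $[-1,1]$. For $\zeta>0$,

$$m_{t/\zeta}(x)=Ug(\zeta),\qquad g(\zeta)=\frac{\mathbb E\big[\xi\,e^{\zeta\sum_ih_i(\xi_i)}\big]}{\mathbb E\big[e^{\zeta\sum_ih_i(\xi_i)}\big]} .$$

On the strip $|\Im\zeta|<1/H$, the measure $\mu_i=e^{\zeta h_i}\nu_i/\int e^{\zeta h_i}d\nu_i$ has total variation at most $1/\cos1<2$. By Lemma 11, $g$ is holomorphic on the strip.

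To bound $g_j$, let $\bar a=\int a\,d\mu_j$, so that $|\bar a|\le2$. Replace $\mu_j$ by $(1+s(a-\bar a))\mu_j$, where $s\in\mathbb C$ and $|s|\le1/6$. Lemma 11 still applies, and gives $1+s(g_j(\zeta)-\bar a)\ne0$ for all such $s$. Hence $|g_j(\zeta)|\le8$.

*Step 2: the kernel.* The map

$$\psi(v)=\frac2{\pi H}\log\frac{1+v}{1-v}$$

sends the unit disc onto the strip. The point $v_*=\psi^{-1}(1)=\tanh(\pi H/4)$ satisfies $\frac12\le v_*\le1-e^{-2H}$. Take

$$L=\lceil2e^{2H}(H+\log k)\rceil,\qquad v_j=\frac j{2kL},\qquad a_j=\frac1{\psi(v_j)},\qquad w_j=\prod_{i\ne j}\frac{v_*-v_i}{v_j-v_i}.$$

The $w_j$ are Lagrange interpolation weights, so $\sum_jw_j=1$. Also $\sum_j|w_j|\le(2kL)^L$ and $0<\psi(v_j)\le1/(kH)$.

Let $G$ be a coordinate of $g\circ\psi$. Hermite's remainder formula, on circles of radius tending to one, gives

$$\Big|G(v_*)-\sum_jw_jG(v_j)\Big|=\Big|\frac1{2\pi i}\oint\frac{G(v)}{v-v_*}\prod_j\frac{v_*-v_j}{v-v_j}\,dv\Big|\le\frac{8v_*^L}{1-v_*}\le\frac8{k^2}.$$

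Here we used $(v_*-v_j)/(1-v_j)\le v_*$. Therefore

$$\Big|m_t(x)-\sum_jw_jm_{a_jt}(x)\Big|^2\le64k^{-3}.$$

*Step 3: sampling error.* At level $a_jt$, the unnormalized weight $e^{\psi(v_j)\sum_ih_i(\xi_i)}$ of every data point lies in $[e^{-1},e]$. So $m^N_{a_jt}(x)-m_{a_jt}(x)$ is an average of i.i.d. centered vectors of norm at most $2e\sqrt k$, divided by a number that is at least $e^{-1}$. Its mean square is at most $Ck/N$. If $N\ge k^4(2kL)^{2L}$, it follows that

$$\mathbb E_D|\tilde m_t(x)-m_t(x)|^2\le Ck^{-3}\qquad(t\ge t_0,\ x\in\mathcal O_t). \tag{12}$$

Both $L$ and $\log(k^4(2kL)^{2L})$ are at most $e^{C\sqrt{\log k}}$.

*Step 4: the sampler.* Let $P$ be the law of the true reversed process on $[0,T-t_0]$. Let $\tilde P$ be the law of the sampler, whose drift is Lipschitz in space.

Let $\mathcal A$ be the event that $Y_{T-t}\notin\mathcal O_t$ for some $t\in[t_0,T]$. Apply the Brownian maximal inequality to the $k$ coordinates of $U^\top B$ on at most $C\log k$ dyadic intervals. This gives $P(\mathcal A)\le Ck^{-3}\log k$.

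Let $P'$ be obtained from $\tilde P$ by using the true score whenever the path is outside $\mathcal O_t$. This change of drift is bounded, so Girsanov's theorem defines $P'$, and $P'=\tilde P$ on $\mathcal A^c$. By convexity, $D_{\rm KL}(p_T\|\mathcal N(0,TI))\le k/(2T)$. Girsanov's theorem and (12) then give

$$\mathbb E_DD_{\rm KL}(P\|P')\le\frac k{2T}+\frac12\int_{t_0}^T\frac{Ck^{-3}}{t^2}\,dt\le Ck^{-3}.$$

Finally,

$$\mathrm{TV}(P,\tilde P)\le\mathrm{TV}(P,P')+P'(\mathcal A)\le2\,\mathrm{TV}(P,P')+P(\mathcal A).$$

Pinsker's inequality yields $\mathbb E_D\mathrm{TV}(P,\tilde P)\le C/k$. The same bound holds for the final marginals. ∎
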